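# A short proof of asymptotic normality for robust local estimators of varying coefficient models with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the limit theorem of Bravo (2019, Theorem 1) for inverse probability weighted robust local linear estimators, with a spurious density factor removed from the bias. The proof rests on a single linearization, in which the score is differentiated only on the true coefficient curve. Under smoothness, moment and bandwidth conditions stated in the paper, it applies to every consistent solution of the first-order conditions. It also applies to the global minimizer if the loss is convex, or if the model is identified and the minimizer is bounded in probability. Root-$n$ consistent parametric selection probabilities are handled by the Cauchy–Schwarz inequality. Kernel estimates are handled by conditioning, and need only be uniformly consistent when the score has mean zero given the fully observed covariates.

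**Keywords** Inverse probability weighting · Local linear estimation · MAR · M and Z estimators

**Mathematics Subject Classification** 62E20 · 62G08

## 1 Introduction

This paper revisits the asymptotic distribution of robust local estimators of varying coefficients when responses and covariates can be missing at random (MAR). Bravo (2019) combines a robust loss with inverse probability weighting (IPW) and local linear smoothing. The main theorem of that paper states that the resulting estimator is asymptotically normal, and that missingness changes its variance but not its bias.

Related results were obtained by Fan et al. (1995) for local quasi-likelihood, by Fan and Jiang (2000) for local M estimators, and by Wang et al. (1998) and Chen et al. (2006) for missing data. The closest argument to the present one is that of Kristensen and Lee (2019), who have no missing data, and the idea of centering the score on the true coefficient curve is taken from them. They apply the mean value theorem to a twice continuously differentiable criterion, control the Hessian at an intermediate point by a uniform law of large numbers, and find the bias from a second expansion. Kernel-estimated weights customarily add a further step, in which the first stage is linearized and the resulting double sum is projected; see Newey and McFadden (1994, Sect. 8).

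The paper makes two simplifications. First, the estimator is compared with a weighted least squares line through the quadratic approximation of the coefficient curve, rather than with the tangent line. The bias term then vanishes by orthogonality. One linearization gives the existence, rate, bias and limit law of the estimator, and no Hessian is evaluated away from the true curve. Second, the estimated weights are never expanded. In particular, kernel weights are constants given the missingness indicators and the fully observed covariates, and under MAR a conditionally centered score remains centered given these variables. One conditional variance therefore replaces the analysis of the double sum.

Conditioning on a first stage is familiar from sample splitting (Chernozhukov et al. 2018), although no splitting is needed here. Wooldridge (2007) shows, in parametric models, that estimating the weights has no first-order effect under exogenous selection. The existence and consistency arguments below are classical; see Aitchison and Silvey (1958), Hjort and Pollard (1993) and Newey and McFadden (1994, Sect. 2). All of them are proved in the form needed. Beyond elementary facts, the proof of the main theorem uses only Lindeberg's central limit theorem and Bernstein's inequality.

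Two qualifications should be made. The bias printed in Bravo (2019) is multiplied by the density $f(u)$. With that factor the statement is false (Sect. 4.2), so it is the corrected statement that is proved. Also, the original conditions A1–A6 and the original proof are in an online supplement that I was unable to consult. The conditions are therefore stated afresh in Sect. 3.1, and no item-by-item comparison with the supplement is claimed.

Section 2 defines the estimators, Sect. 3 states the results, Sect. 4 gives three examples and Sect. 5 concludes. The proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, $v^{\otimes2}=vv^T$, and "w.p.a.1" means with probability approaching one.

## 2 The model and the estimators

Let $(Y_i,X_i,U_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,U,\delta)$, where $U$ is scalar, $X=[X_1^T,X_2^T]^T$, and $\delta$ indicates that both $Y$ and $X_1$ are observed. The vector $V=[X_2^T,U]^T\in\mathbb R^d$ is always observed, and the MAR condition is

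$$\Pr(\delta=1\mid Y,X,U)=\pi(V)>0. \tag{1}$$

The response depends on the covariates through $\eta(X,\alpha_0(U))$, where $\eta$ is known and $\alpha_0$ is an unknown $\mathbb R^k$-valued function. Given a loss $\zeta$ and a leverage weight $\omega\ge0$, define the random functions

$$\rho(\theta)=\zeta(Y,\eta(X,\theta))\,\omega(X),\qquad \psi(\theta)=\partial\rho(\theta)/\partial\theta,\qquad\theta\in\mathbb R^k.$$

The selection probability is estimated either parametrically, by $\hat\pi(V_i)=\pi(V_i,\hat\gamma)$, or by

$$\hat\pi(V_i)=\frac{\sum_j\delta_jL_b(V_j-V_i)\,\omega(X_{2j})}{\sum_jL_b(V_j-V_i)\,\omega(X_{2j})},\qquad L_b(\cdot)=b^{-d}L(\cdot/b). \tag{2}$$

An undefined or nonpositive value of $\hat\pi$ is replaced by 1.

Fix a point $u$, a kernel $K$ and a bandwidth $h$. Put $K_h(\cdot)=K(\cdot/h)/h$, $t_i=(U_i-u)/h$, $D(t)=[1,t]^T\otimes I_k$ and $H=\operatorname{diag}(1,h)\otimes I_k$. The IPW robust local M estimator $\hat a=[\hat a_1^T,\hat a_2^T]^T$ of $a_0=[\alpha_0(u)^T,\alpha_0'(u)^T]^T$ is based on

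$$Q_n(\beta)=\frac1n\sum_{i=1}^n\frac{\delta_i}{\hat\pi(V_i)}\,\rho_i\big(D(t_i)^T\beta\big)\,K_h(U_i-u),\qquad\beta=Ha. \tag{3}$$

As in Bravo (2019), it can be defined by minimizing (3) or by solving the first-order conditions

$$\frac1n\sum_{i=1}^n\frac{\delta_i}{\hat\pi(V_i)}\,D(t_i)\,\psi_i\big(D(t_i)^T\beta\big)\,K_h(U_i-u)=0. \tag{4}$$

Call $\hat a$ a *consistent solution* if $H\hat a$ solves (4) w.p.a.1 and $H(\hat a-a_0)=o_p(1)$. The local Z estimator solves (4) for an estimating function $\psi(\theta)$ that need not be a gradient.

## 3 Asymptotic results

### 3.1 Assumptions

Let $\mathcal N$ be a neighborhood of $u$. A random variable $F\ge0$ is *locally uniformly integrable* (LUI) if

$$\lim_{M\to\infty}\sup_{s\in\mathcal N}E[F1\{F>M\}\mid U=s]=0.$$

A bounded conditional moment of any order greater than one is sufficient. Write $w=\delta/\pi(V)$ and $\psi_0=\psi(\alpha_0(U))$, and let $G$ be the Jacobian of $\psi$ at $\alpha_0(U)$.

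**B1** $K$ is a bounded probability density vanishing outside some interval $[-\tau,\tau]$, $h\to0$ and $nh\to\infty$.

**B2** $U$ has a density $f$ that is continuous and positive at $u$, and $\alpha_0$ is twice differentiable at $u$.

**B3** Almost surely, $\psi$ is continuous and $G$ exists. Moreover $E(\psi_0\mid U)=0$, the variables $\|w\psi_0\|^2$ and $\|wG\|$ are LUI, the matrices

$$\Gamma(s)=E[G\mid U=s],\qquad\Sigma(s)=E[\psi_0^{\otimes2}/\pi(V)\mid U=s]$$

are continuous at $u$, and $\Gamma(u)$ is positive definite.

**B4** $E[e(r)\mid U=s]\to0$ as $(r,s)\to(0,u)$, where

$$e(r)=\sup_{0<\|y\|\le r}\frac{\|\psi(\alpha_0(U)+y)-\psi_0-Gy\|}{\|y\|}.$$

**B5** One of the following holds.

*(P) Parametric weights.* $\pi(\cdot)=\pi(\cdot,\gamma_0)$ and $n^{1/2}(\hat\gamma-\gamma_0)=O_p(1)$. For $\gamma$ near $\gamma_0$,

$$|\log\pi(V,\gamma)-\log\pi(V,\gamma_0)|\le\ell(V)\|\gamma-\gamma_0\|,\qquad E\ell(V)^2<\infty.$$

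*(NP) Kernel weights.* $L$ is bounded and integrable, $b\to0$ and $nb^d/\log n\to\infty$. The weight $\omega(X_2)$ and the density of $V$ are bounded, and $\pi$ is uniformly continuous and bounded away from zero on the support of $V$. With $\mathcal V$ the part of that support where $U\in\mathcal N$, and for all small $b$,

$$\inf_{v\in\mathcal V}E[L_b(V-v)\,\omega(X_2)]\ge\kappa>0.$$

Finally, either (i) $E(\psi_0\mid V)=0$, or (ii) $nh\Delta_b^2+hb^{-d}\log n\to0$, where

$$\Delta_b=\sup_{v\in\mathcal V}\big|E[L_b(V-v)\,\omega(X_2)\{\pi(V)-\pi(v)\}]\big|.$$

The last condition is used only for global minimizers of nonconvex losses.

**B6** For every $R$, the variable $w\sup_{\|\theta\|\le R}\|\psi(\theta)\|$ is LUI. For every $\theta\ne\alpha_0(u)$, the function $\Lambda(\theta,s)=E[\rho(\theta)-\rho(\alpha_0(u))\mid U=s]$ is continuous and positive at $s=u$.

Condition B4 is of the type used by Fan and Jiang (2000). It follows from the usual continuity in mean of the Hessian, uniformly in $s$, and it also allows Huber's loss (Sect. 4.1). The logit model satisfies the inequality in (P) with $\ell(V)=1+\|V\|$. The lower bound in (NP) holds, for example, when $L$ is a product of symmetric densities and the support of $V$ is a compact rectangle on which $\omega$ and the density of $V$ are bounded away from zero.

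Alternative (i) follows from conditional Fisher consistency, $E(\psi_0\mid X,U)=0$, and imposes no relation between $b$ and $h$. Alternative (ii) covers scores that are centered only given $U$.

### 3.2 Estimation

Let $v_{1j}=\int t^jK(t)\,dt$, $v_{2j}=\int t^jK(t)^2\,dt$ and

$$\Gamma^{v}=\begin{bmatrix}1&v_{11}\\v_{11}&v_{12}\end{bmatrix}\otimes\Gamma(u),\qquad
\Sigma^{v}=\begin{bmatrix}v_{20}&v_{21}\\v_{21}&v_{22}\end{bmatrix}\otimes\Sigma(u),$$

$$c=\begin{bmatrix}c_0\\c_1\end{bmatrix}=\frac1{v_{12}-v_{11}^2}\begin{bmatrix}v_{12}^2-v_{11}v_{13}\\v_{13}-v_{11}v_{12}\end{bmatrix},\qquad B=\tfrac12\,c\otimes\alpha_0''(u).$$

**Theorem 1** *Assume (1) and B1–B5. Then there is a consistent solution that w.p.a.1 is a local minimizer of (3). Let $\hat a$ be any of the following:*

*(a) a consistent solution of (4);*

*(b) a global minimizer of (3), when $\rho$ is convex (one then exists w.p.a.1);*

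*(c) when B6 holds, a global minimizer of (3) with $H\hat a=O_p(1)$, or a minimizer over $\beta$ in a fixed compact set whose interior contains $[\alpha_0(u)^T,0^T]^T$.*

*Then*

$$(nh)^{1/2}\Big(H(\hat a-a_0)-h^2\{B+o_p(1)\}\Big)\xrightarrow{d}N\Big(0,\frac{(\Gamma^v)^{-1}\Sigma^v(\Gamma^v)^{-1}}{f(u)}\Big). \tag{5}$$

*If $nh^5=O(1)$, the $o_p(1)$ term can be omitted. If in addition $K$ is symmetric,*

$$(nh)^{1/2}\Big(\hat a_1-\alpha_0(u)-\frac{h^2v_{12}}2\alpha_0''(u)\Big)\xrightarrow{d}N\Big(0,\frac{v_{20}\,\Gamma(u)^{-1}\Sigma(u)\Gamma(u)^{-1}}{f(u)}\Big). \tag{6}$$

Together with Brouwer's fixed point theorem, the same proof gives the counterpart of Theorem 3 of Bravo (2019).

**Theorem 2** *Let $\psi$ be an $\mathbb R^k$-valued estimating function. Assume (1) and B1–B5, with $\Gamma(u)$ required only to be nonsingular. Then (4) has a consistent solution. Every consistent solution satisfies (5), and also (6) if $nh^5=O(1)$ and $K$ is symmetric, with the last matrix in each covariance transposed.*

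## 4 Examples

### 4.1 Huber regression

Let $\psi(\theta)=-\phi(Y-X^T\theta)X\omega(X)$, where $\phi(y)=\max\{-c_H,\min(y,c_H)\}$. Suppose that the conditional density of $\varepsilon=Y-X^T\alpha_0(U)$ given $(X,U)$ is symmetric and bounded by a constant. Then $E(\psi_0\mid X,U)=0$, $G=1\{|\varepsilon|<c_H\}X^{\otimes2}\omega(X)$, and

$$e(r)\le\omega(X)\|X\|^2\,1\big\{\big||\varepsilon|-c_H\big|\le r\|X\|\big\}.$$

Hence B4 holds if $E[\omega(X)\|X\|^3\mid U=s]$ is bounded on $\mathcal N$, although the Hessian is discontinuous. The loss is convex, so this example falls under case (b).

### 4.2 Local linear least squares

Take $\delta=\hat\pi=\omega=1$, $\rho(\theta)=(Y-\theta)^2/2$, $u=0$ and $K$ symmetric. Let $U$ be uniform on $[-1,1]$ and $Y=|U|^p+\varepsilon$, with $\varepsilon$ standard normal and independent of $U$. Then $\hat a_1$ is the ordinary local linear estimator (Fan and Gijbels 1996), and its explicit formula gives

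$$\hat a_1=h^p\Big\{\int|t|^pK(t)\,dt+o_p(1)\Big\}+(nh)^{-1/2}Z_n,\qquad Z_n\xrightarrow{d}N(0,2v_{20}).$$

For $p=2$ and $h=n^{-1/5}$, the correct centering is $h^2v_{12}$, as in (6). Multiplying it by $f(0)=1/2$, as in the printed statement, gives a limit with mean $v_{12}/2\neq0$.

For $p=3$ and $h=n^{-1/8}$, one has $B=0$, while $(nh)^{1/2}\hat a_1$ diverges. Thus the $o_p(1)$ term in (5) cannot be omitted without some restriction on $h$.

### 4.3 Nonlinear least squares

Take $\delta=\hat\pi=\omega=1$, $u=0$ and $\rho(\theta)=(Y-\sin\theta X)^2/2$. Let $Y$, $U$ and $X$ be independent, with $Y$ and $U$ uniform on $[-1,1]$ and $X$ uniform on $[1,2]$. Conditions B2–B6 hold with $\alpha_0=0$.

The $X_i$ are almost surely linearly independent over the rationals. By Kronecker's theorem, the vectors $(\sin\theta X_i)_{i\le n}$, $\theta\in\mathbb R$, are then dense in $[-1,1]^n$, so $\inf Q_n=0$. On the other hand, under B1, $Q_n(\hat\beta)\xrightarrow{p}f(0)E(Y^2)/2>0$ whenever $\hat\beta\xrightarrow{p}0$. No sequence of global minimizers is therefore consistent, and smoothness and identification cannot replace the boundedness requirement in case (c).

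## 5 Conclusions

Under B1–B5, the limit law of a consistent IPW robust local estimator follows from one linearization and two elementary bounds on the estimated weights. The argument also explains the form of the bias. It comes from projecting a parabola on the straight lines in $L^2(K)$, and so it does not involve the loss, the selection probability or the density of $U$.

## Appendix: Proofs

Below, $C$ is a generic constant and $n$ is large. For a function $g(t)=g(t;Y,X,U)$, put

$$P_n[g]=\frac1n\sum_iw_iK_h(U_i-u)\,g_i(t_i),\qquad
\hat P_n[g]=\frac1n\sum_i\lambda_iw_iK_h(U_i-u)\,g_i(t_i),$$

where $\lambda_i=\pi(V_i)/\hat\pi(V_i)$. Only the indices in $J=\{i:|t_i|\le\tau\}$ contribute. By (1), $E(w\mid Y,X,U)=1$, so

$$EP_n[g]=\int K(t)\,E[g(t)\mid U=u+ht]\,f(u+ht)\,dt. \tag{7}$$

The first lemma is the usual law of large numbers and central limit theorem for kernel averages.

**Lemma 1** *Assume (1) and B1–B3.*

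*(a) Suppose that $w\|g(t)\|\le F$ for $|t|\le\tau$, where $F$ is LUI, and that $E[g(t)\mid U=s]$ is continuous at $s=u$ for each $t$. Then*

$$P_n[g]\xrightarrow{p}f(u)\int K(t)\,E[g(t)\mid U=u]\,dt.$$

*(b) $(nh)^{1/2}P_n[D\psi_0]\xrightarrow{d}N(0,f(u)\Sigma^v)$.*

*Proof* (a) The mean converges to the stated limit by (7) and dominated convergence. The part of $P_n[g]$ with $F_i\le M$ has variance $O(M^2/(nh))$. The rest has expected norm at most $C\sup_{s\in\mathcal N}E[F1\{F>M\}\mid U=s]$. Let $n\to\infty$ and then $M\to\infty$.

(b) The statistic is the sum of the independent, identically distributed and centered vectors

$$\xi_i=(nh)^{-1/2}w_iK(t_i)D(t_i)\psi_{0i}.$$

Since $E(w^2\mid Y,X,U)=1/\pi(V)$,

$$\sum_iE\xi_i^{\otimes2}=\int K(t)^2\begin{bmatrix}1&t\\t&t^2\end{bmatrix}\otimes\Sigma(u+ht)\,f(u+ht)\,dt\to f(u)\Sigma^v. \tag{8}$$

For every $\epsilon>0$,

$$\sum_iE\big[\|\xi_i\|^21\{\|\xi_i\|>\epsilon\}\big]\le C\sup_{s\in\mathcal N}E\big[\|w\psi_0\|^21\{C\|w\psi_0\|>\epsilon(nh)^{1/2}\}\mid U=s\big]\to0,$$

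which is Lindeberg's condition. ∎

**Lemma 2** *Assume also B5. Then $m_n=\max_{i\in J}|\lambda_i-1|=o_p(1)$, and Lemma 1 holds with $\hat P_n$ in place of $P_n$.*

*Proof* Since $\|\hat P_n[g]-P_n[g]\|\le m_nP_n[\|g\|]$, and $P_n[\|g\|]=O_p(1)$ by (7), it suffices to show that

$$m_n=o_p(1)\quad\text{and}\quad R_n=\sum_{i\in J}(\lambda_i-1)\xi_i=o_p(1).$$

By (8), $\sum_iE\|\xi_i\|^2=O(1)$. By the Cauchy–Schwarz inequality, both claims therefore hold whenever

$$\sum_{i\in J}(\lambda_i-1)^2=o_p(1). \tag{9}$$

*Parametric weights.* W.p.a.1,

$$\sum_{i\in J}(\log\lambda_i)^2\le n\|\hat\gamma-\gamma_0\|^2\cdot\frac1n\sum_{i\in J}\ell(V_i)^2.$$

The first factor is $O_p(1)$, and the second has mean $E[\ell(V)^21\{|U-u|\le\tau h\}]\to0$. As $|\lambda-1|\le2|\log\lambda|$ when $|\log\lambda|\le1$, (9) follows.

*Kernel weights.* We first bound $m_n$. Put $s_n=\{\log n/(nb^d)\}^{1/2}$, which tends to zero. The ratio (2) differs from $\pi(V_i)$ by

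$$\frac{n^{-1}\sum_j\{\delta_j-\pi(V_i)\}L_b(V_j-V_i)\,\omega(X_{2j})}{n^{-1}\sum_jL_b(V_j-V_i)\,\omega(X_{2j})}.$$

In each average, the term $j=i$ contributes $O(1/(nb^d))=o(s_n)$. Given $V_i\in\mathcal V$, the other summands are independent, and their absolute values and variances are at most $Cb^{-d}$. Their means are at most $\Delta_b$ in absolute value in the numerator, and at least $\kappa$ in the denominator.

Bernstein's inequality states that a sum of independent centered variables, bounded by $A_0$ and with total variance at most $\sigma^2$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2\sigma^2+2A_0y/3)\}$. With $y=Mns_n$ and $M$ a large constant, this is at most $2n^{-2}$ for each of our centered sums. A union bound over $i$ gives

$$\max_{i\in J}|\hat\pi(V_i)-\pi(V_i)|=O_p(\Delta_b+s_n).$$

If $\operatorname{osc}\le1$ denotes the modulus of continuity of $\pi$, then $\Delta_b\le C\int|L(y)|\operatorname{osc}(b\|y\|)\,dy\to0$. Since $\pi$ is bounded away from zero, $m_n=O_p(\Delta_b+s_n)=o_p(1)$.

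Under (ii), this gives (9), because $J$ has $O_p(nh)$ elements.

Under (i), condition on $\mathcal F=\sigma(\delta_j,V_j:j\le n)$. The $\lambda_i$ are $\mathcal F$-measurable. By (1), $\delta$ is independent of $(Y,X)$ given $V$, so $E(\psi_0\mid\delta,V)=E(\psi_0\mid V)=0$. The $\xi_i$ are thus independent and centered given $\mathcal F$, and

$$E(\|R_n\|^2\mid\mathcal F)=\sum_{i\in J}(\lambda_i-1)^2E(\|\xi_i\|^2\mid\mathcal F)\le m_n^2\,O_p(1)=o_p(1).$$

The conditional Chebyshev inequality gives $R_n=o_p(1)$. ∎

### Proof of Theorem 1

*Step 1: the linearization.* The vector $c$ solves the normal equations for projecting $t^2$ on $1$ and $t$ in $L^2(K)$. Hence $q(t)=c_0+c_1t-t^2$ satisfies

$$\int q(t)D(t)K(t)\,dt=0. \tag{10}$$

Put $\beta_n=Ha_0+h^2B$. By Taylor's formula, uniformly in $|t|\le\tau$,

$$z_n(t):=D(t)^T\beta_n-\alpha_0(u+ht)=\tfrac12h^2q(t)\,\alpha_0''(u)+o(h^2).$$

Let $S_n(x)$ be the left side of (4) at $\beta=\beta_n+x$, that is,

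$$S_n(x)=\hat P_n\big[D\,\psi(\alpha_0(U)+D^Tx+z_n)\big].$$

Let $T_n=\hat P_n[D\psi_0]$, and take any positive constants $r_n\to0$. By the definition of $e$, for all $\|x\|\le r_n$,

$$\big\|S_n(x)-T_n-\hat P_n[DGD^T]x-\hat P_n[DGz_n]\big\|\le C(\|x\|+h^2)\,\hat P_n[e(Cr_n+Ch^2)].$$

None of the averages $\hat P_n[\cdot]$ in this inequality depends on $x$, and each is handled by Lemma 2:

- $\hat P_n[DGD^T]\xrightarrow{p}A:=f(u)\Gamma^v$, which is positive definite.
- $\hat P_n[DGz_n]=\frac12h^2\hat P_n[qDG]\,\alpha_0''(u)+o_p(h^2)=o_p(h^2)$, by (10).
- $\hat P_n[e(Cr_n+Ch^2)]\le(1+m_n)P_n[e(Cr_n+Ch^2)]=o_p(1)$, by (7), B4 and Markov's inequality.

Therefore

$$\sup_{\|x\|\le r_n}\frac{\|S_n(x)-T_n-Ax\|}{\|x\|+h^2}=o_p(1),\qquad(nh)^{1/2}T_n\xrightarrow{d}N(0,f(u)\Sigma^v). \tag{11}$$

*Step 2: the limit law in case (a).* Put $\hat x=H\hat a-\beta_n$. Since $\hat x=o_p(1)$, there are constants $r_n\to0$ with $\|\hat x\|\le r_n$ w.p.a.1. Then $S_n(\hat x)=0$ and (11) give

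$$A\hat x=-T_n+o_p(\|\hat x\|+h^2).$$

As $A$ is invertible, this implies first that $\|\hat x\|=O_p((nh)^{-1/2}+h^2)$, and then that

$$H(\hat a-a_0)-h^2B=\hat x=-A^{-1}T_n+o_p\big((nh)^{-1/2}\big)+o_p(h^2).$$

This proves (5). If $nh^5=O(1)$, the last term is $o_p((nh)^{-1/2})$. If $K$ is also symmetric, then $v_{11}=v_{13}=v_{21}=0$, and the first $k$ coordinates give (6).

*Step 3: existence and case (b).* Take $r_n=h+(nh)^{-1/4}$, so that $T_n=o_p(r_n)$ and $h^2=o(r_n)$. By (11),

$$\sup_{\|x\|\le r_n}\|S_n(x)-Ax\|=o_p(r_n). \tag{12}$$

Hence, w.p.a.1, $x^TS_n(x)>0$ on the whole sphere $\|x\|=r_n$. Since $S_n$ is the gradient of $x\mapsto Q_n(\beta_n+x)$, the minimum of this function over the closed ball is attained in the interior. This gives a local minimizer that is a consistent solution.

If $\rho$ is convex, so is $Q_n$, and $Q_n(\beta_n+x)$ increases strictly along every ray from the origin beyond the sphere. Global minimizers then exist and all lie in the ball, so Step 2 applies to them.

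*Step 4: case (c).* Let $\beta^0=[\alpha_0(u)^T,0^T]^T$, the limit of $Ha_0$. By B6 and Lemma 2, for each $\beta$,

$$Q_n(\beta)-Q_n(\beta^0)\xrightarrow{p}Q(\beta):=f(u)\int K(t)\,\Lambda(D(t)^T\beta,u)\,dt.$$

If $\beta\ne\beta^0$, then $D(t)^T\beta=\alpha_0(u)$ for at most one $t$, so $Q(\beta)>0$. By B6 and (7), on every ball $Q$ is Lipschitz and $Q_n$ is Lipschitz with an $O_p(1)$ constant. A finite net then shows that the convergence is uniform on that ball.

Thus, for all $R,\epsilon>0$, w.p.a.1 $Q_n(\beta)>Q_n(\beta^0)$ whenever $\epsilon\le\|\beta-\beta^0\|\le R$. Since $H\hat a=O_p(1)$ and $Q_n(H\hat a)\le Q_n(\beta^0)$, it follows that $H\hat a\xrightarrow{p}\beta^0$. The minimizer is therefore interior w.p.a.1, so it is a consistent solution and Step 2 applies. ∎

### Proof of Theorem 2

The two lemmas, Steps 1 and 2, and (12) do not use that $\psi$ is a gradient, and they need $A$ only to be invertible. By (12), w.p.a.1 the continuous map $x\mapsto x-A^{-1}S_n(x)$ sends the closed ball $\|x\|\le h+(nh)^{-1/4}$ into itself. By Brouwer's theorem it has a fixed point, which is a zero of $S_n$ and gives a consistent solution. ∎
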